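# A Short Proof of the Stability of Aggregation Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parada-Mayorga, Wang, Gama and Ribeiro showed that an aggregation graph neural network (Agg-GNN) with $N$ nodes and $a$ aggregations is stable to graph perturbations, with constants $N\sqrt{a+1}\,L_0$ and $N\sqrt{a+1}\,L_1$ determined by its first layer. We derive their bound in a few lines from a telescoping sum, Parseval's identity and the Cauchy–Schwarz inequality. The argument uses neither matrix derivatives nor eigenvalues, applies to directed graphs, and leaves no remainder. It does not need the integral Lipschitz condition, and it replaces $N$ by a factor independent of the number of nodes. When the filters are controlled only on the spectrum of a normal shift operator, an equally short argument gives the result by polynomial division.

## I. Introduction

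A network that processes signals on a graph should tolerate errors in the graph. Guarantees of this kind are available for graph filters and convolutional networks [3]–[7]. Agg-GNNs [2] are built differently: each node records successive diffusions of the input and runs an ordinary convolutional neural network (CNN) on that record. Their stability is the main theorem of Parada-Mayorga, Wang, Gama and Ribeiro [1, Theorem 3].

The proof in [1] linearizes the first layer and studies the spectrum of a vectorized Fréchet derivative. We observe that this can be avoided. The $k$-th diffusion amplifies a perturbation by at most $kr^{k-1}$, where $r$ bounds the norms of the shifts. Weights of the same form appear in the derivative of a filter, so Parseval's identity turns the Lipschitz condition into the estimate that is needed. Our contributions are:

**(C1)** A short, self-contained proof of the main theorem of [1], with the same constants, for node-dependent filters, any depth and any number of aggregations.

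**(C2)** A bound for arbitrary shift operators in which the number of nodes does not appear.

Two consequences follow:

**(I1)** The main theorem holds without its integral Lipschitz hypothesis.

**(I2)** Additive and multiplicative perturbations do not require separate treatment.

Section II fixes the architecture. Section III states the results, and Section III-H contains the entire proof of the main theorem. Section IV gives two examples that explain the hypotheses, and Section V concludes.

## II. Aggregation GNNs

### A. Aggregation Stage

Let $S\in\mathbb R^{N\times N}$ be a graph shift operator and let $x\in\mathbb R^N$ be a signal. After $a$ aggregations, node $i$ holds the sequence $[x]_i,[Sx]_i,\dots,[S^ax]_i$. We take $a\ge1$, since otherwise nothing depends on $S$.

### B. CNN Stage

Node $i$ first applies a circulant filter with coefficients $h_{i,0},\dots,h_{i,a}$, whose second index is read modulo $a+1$. For $m=0,\dots,a$, its $m$-th output is

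$$
[F(S)x]_{i,m}=[p_{i,m}(S)x]_i,\qquad p_{i,m}(\lambda)=\sum_{k=0}^{a}h_{i,k-m}\lambda^k. \tag{1}
$$

The $p_{i,m}$ are the cyclically shifted filters of [1], in the form used in its proof. (The closed formula displayed there has an index off by one.) The network with $L$ layers is

$$
\Phi(S)x=\sigma_LH^{(L)}\cdots\sigma_2H^{(2)}\sigma_1F(S)x. \tag{2}
$$

Each $\sigma_\ell$ combines a nonlinearity with pooling and is 1-Lipschitz. Each $H^{(\ell)}$ is linear and satisfies $\|H^{(\ell)}\|\le B_\ell$. None of these maps depends on $S$.

### C. Notation and Conventions

Signals and arrays of outputs carry the Euclidean norm, and linear maps carry the operator norm. We write $B=\prod_{\ell=2}^L B_\ell$.

## III. Stability of Aggregation GNNs

### A. Perturbations

Let $S$ belong to a set $\mathcal S$ of admissible shifts, and let $\tilde S=S+\mathbf T(S)$, where $\mathbf T$ is any differentiable map. An example is the affine model $\mathbf T(S)=T_0+T_1S$. Throughout,

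$$
T=\mathbf T(S)=\tilde S-S,\qquad r=\max\{\|S\|,\|\tilde S\|\}.
$$

Terms $O(\cdot)$ refer to $\|T\|\le1$, with constants that depend only on $S$ and the filters.

### B. The Notion of Stability

Following [1], [4], the network is *stable with constants $C_0,C_1$* if, for every $x$,

$$
\|\Phi(\tilde S)x-\Phi(S)x\|\le\Big(C_0\sup_{\mathcal S}\|\mathbf T\|+C_1\sup_{\mathcal S}\|D_{\mathbf T}\|+O(\|T\|^2)\Big)\|x\|,
$$

where $D_{\mathbf T}$ is the derivative of $\mathbf T$.

### C. Stability Theorems

For a polynomial $p$ and a number $\lambda$, define the polynomial $q_\lambda$ by

$$
p(z)-p(\lambda)=q_\lambda(z)(z-\lambda). \tag{3}
$$

**Definition 1.** The polynomial $p$ is *$L_0$-Lipschitz on* $\Omega\subset\mathbb C$ if $|q_\lambda(\mu)|\le L_0$ for all $\lambda,\mu\in\Omega$. It is *$L_1$-integral Lipschitz on* $\Omega$ if $|\lambda p'(\lambda)|\le L_1$ there.

The case $\mu=\lambda$ reads $|p'(\lambda)|\le L_0$. It follows from the other cases unless $\lambda$ is isolated, and it is also used in [1].

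The choice of $\Omega$ needs care. The theorems of [1] are printed with $\Omega=\mathbb C$, where only constant polynomials meet both conditions. Its authors therefore propose a closed bounded $\Omega$ of arbitrary size, without specifying its relation to the graph. We treat two settings:

**(H1)** The matrices $S,\tilde S$ are arbitrary, and $\Omega$ contains a disk $|\lambda|\le R$ of positive radius $R\ge(1+N^{-2})r$. If $a\le N^2$, we ask only that $R\ge r$.

**(H2)** The matrix $S$ is normal, $\tilde S$ is arbitrary, and $\Omega$ is any set containing the eigenvalues of $S$.

Setting (H1) includes the printed statement and its version on every sufficiently large disk. Setting (H2) includes undirected graphs with $\Omega$ a real interval, and it is the setting in which the spectral argument of [1] applies. Without normality, a condition on the eigenvalues alone does not imply the theorem (Section IV-A).

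**Theorem 1.** *Let $S,\tilde S$ be arbitrary and let $R>0$. If $|p_{i,m}'|\le L_0$ on the circle $|\lambda|=R$ for all $i,m$, then*

$$
\|F(\tilde S)-F(S)\|\le\kappa\sqrt{a+1}\,L_0\|T\|,\qquad \kappa^2=\sum_{k=0}^{a-1}(r/R)^{2k}.
$$

*Proof.* See Section III-H1.

**Theorem 2.** *Assume (H2), and let all $p_{i,m}$ be $L_0$-Lipschitz on $\Omega$. Then*

$$
\|F(\tilde S)-F(S)\|\le N\sqrt{a+1}\,L_0\|T\|+O(\|T\|^2).
$$

*The remainder is absent if $\tilde S$ is also normal with eigenvalues in $\Omega$.*

*Proof.* See Section III-H2.

### D. Stability of Aggregation Graph Neural Networks

The next statement contains the main theorem of [1].

**Theorem 3.** *Let all $p_{i,m}$ be $L_0$-Lipschitz on $\Omega$. For any $L_1\ge0$, put*

$$
C_0=N\sqrt{a+1}\,L_0,\qquad C_1=N\sqrt{a+1}\,L_1.
$$

*Under (H1), every signal $x$ satisfies*

$$
\begin{aligned}
\|\Phi(\tilde S)x-\Phi(S)x\|&\le B\,C_0\|T\|\,\|x\|\\
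&\le B\Big(C_0\sup_{\mathcal S}\|\mathbf T\|+C_1\sup_{\mathcal S}\|D_{\mathbf T}\|\Big)\|x\|.
\end{aligned} \tag{4}
$$

*Under (H2), the same bound holds if $\tilde S$ is normal with eigenvalues in $\Omega$. For any other $\tilde S$, it holds with $O(\|T\|^2)\|x\|$ added.*

*Proof.* See Section III-H3.

The proof in [1] carries such a remainder in every case, although its final statement does not display it. In the one case where we keep it, it cannot be removed (Section IV-A).

Taking $L=1$ gives Corollary 1 and Theorem 2 of [1]. The intermediate estimate [1, Theorem 1] is no longer needed, but it follows as well.

**Corollary 1.** *Let $T=T_0+T_1S$, and let all $p_{i,m}$ be $L_0$-Lipschitz and $L_1$-integral Lipschitz on $\Omega$. Under (H1),*

$$
\|F(\tilde S)-F(S)\|\le N\sqrt{a+1}\,\big(L_0\|T_0\|+L_1\|T_1\|\big). \tag{5}
$$

*Under (H2), this holds up to $O(\|T\|^2)$, provided that each $p_{i,m}$ satisfies $|\lambda q_\lambda(\mu)|\le L_1$ for all eigenvalues $\lambda,\mu$ of $S$.*

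*Proof.* See Appendix A.

The last proviso is the form of the integral Lipschitz condition that the proof in [1] uses. Its diagonal case $\mu=\lambda$ is not enough for (5) (Section IV-B).

### E. Observations about the Stability Constants

The factor $\kappa$ does not involve $N$. It is at most $\sqrt a$ when $R\ge r$, and at most $2/\sqrt3$ when $R\ge2r$. The experiments in [1] use $a\le N$, and in that range Theorem 1 with $R=r$ already improves the constant by a factor of at least $\sqrt N$.

For normalized shifts, meaning $r\le R=1$, one can also replace $\kappa$ by $\sqrt2$ for every $a$ (Appendix B). This refinement plays no part in Theorem 3.

### F. Sketch of the Proofs

The proofs rest on three observations.

**(O1)** The diffusion errors $(\tilde S^k-S^k)x$ do not depend on the filters, and each node reads its own coordinate of them. Once Cauchy–Schwarz has separated off the filters, summing over the nodes simply reassembles the norms of these errors.

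**(O2)** On an eigenvector of $S$ with eigenvalue $\lambda$, the matrix $\tilde S-\lambda I$ acts as $T$.

**(O3)** Everything after $F(S)$ is a fixed $B$-Lipschitz map, as already noted in [1].

### G. Comparison with Earlier Proofs

The proof in [1] expands each filter to first order, splits the derivative into an additive and a multiplicative part, and vectorizes both. It takes their eigenvalues from [12] and passes repeatedly between operator and Frobenius norms. Bounding these derivatives by their eigenvalues tacitly uses normality. Moreover, the conversions as displayed accumulate to $N^{3/2}$, and a factor $\sqrt N$ is dropped at the last square root. None of these steps occurs below.

Another route is Kittaneh's inequality [9], applied to graph networks by Koke [7]. It states that $\|p(\tilde S)-p(S)\|_F\le L_0\|T\|_F$ when both matrices are normal and $p$ is $L_0$-Lipschitz on the union of their spectra. Counting outputs then gives the constant $N\sqrt{a+1}\,L_0$. The counterpart for non-normal matrices is obtained in [10] through unitary dilations and double operator integrals. That machinery would allow $R=r$ in (H1) even for $a>N^2$, but it keeps the factor $N$.

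Theorem 2 is close to these results and to the transferability inequality of [11]. Identity (7) below is a one-eigenvector form of the classical divided-difference formula of Daletskii–Krein and Birman–Solomyak (see [10]). Deriving it from (3) avoids both differentiating in $S$ and diagonalizing $\tilde S$.

The telescoping bound (6) is standard; see [5, Lemma 3]. In [6] and [7] it is combined with the triangle inequality, which gives a weighted $\ell_1$ norm of the coefficients in place of $L_0$. Using such a bound node by node costs a further $\sqrt N$. For node-dependent filters on undirected graphs, [8] obtains the first-order constant $\sqrt N(1+8N)L_0$. The pairing of Parseval with Cauchy–Schwarz is also classical. What we add is its use in (O1), before the sum over nodes.

### H. Proof of Theorems

Fix $x$ and write $\Delta=F(\tilde S)x-F(S)x$.

#### 1) Proof of Theorem 1

The identity $\tilde S^k-S^k=\sum_{j=0}^{k-1}\tilde S^{j}TS^{k-1-j}$ gives

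$$
\|\tilde S^k-S^k\|\le kr^{k-1}\|T\|. \tag{6}
$$

Hence the vectors $y_k=(\tilde S^k-S^k)x/(kR^{k-1})$ satisfy $\|y_k\|\le(r/R)^{k-1}\|T\|\|x\|$. By (1),

$$
\Delta_{i,m}=\sum_{k=1}^a\big(kR^{k-1}h_{i,k-m}\big)\,[y_k]_i .
$$

The numbers in parentheses are the Fourier coefficients of $\theta\mapsto p_{i,m}'(Re^{\mathrm i\theta})$. By Parseval's identity, their squares sum to at most $L_0^2$. Cauchy–Schwarz therefore gives $|\Delta_{i,m}|^2\le L_0^2\sum_k|[y_k]_i|^2$. Summing over $i$ and the $a+1$ values of $m$,

$$
\|\Delta\|^2\le(a+1)L_0^2\sum_{k=1}^a\|y_k\|^2\le(a+1)L_0^2\,\kappa^2\,\|T\|^2\|x\|^2. \qquad\blacksquare
$$

#### 2) Proof of Theorem 2

Let $p=p_{i,m}$ and let $Sv=\lambda v$. Substituting $\tilde S$ for $z$ in (3) and applying both sides to $v$ gives

$$
\big(p(\tilde S)-p(S)\big)v=q_\lambda(\tilde S)\,Tv. \tag{7}
$$

Let $M$ be the largest value of $\|q_\lambda(\tilde S)\|$ over all $i,m$ and all eigenvalues $\lambda$ of $S$. Write $x=\sum_j c_jv_j$ in an orthonormal eigenbasis of $S$ in $\mathbb C^N$. By (1) and (7),

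$$
|\Delta_{i,m}|\le M\|T\|\sum_j|c_j|\le\sqrt N\,M\|T\|\|x\|.
$$

There are $N(a+1)$ entries, so $\|\Delta\|\le N\sqrt{a+1}\,M\|T\|\|x\|$.

The norm of a normal matrix is the largest modulus of its eigenvalues. Thus $M\le L_0$ if $\tilde S$ is normal with eigenvalues in $\Omega$. In general, the same fact gives $\|q_\lambda(S)\|\le L_0$, and then $M\le L_0+O(\|T\|)$ by (6). $\blacksquare$

#### 3) Proof of Theorem 3

By (2), $\|\Phi(\tilde S)x-\Phi(S)x\|\le B\|\Delta\|$. Under (H2), apply Theorem 2. This also settles (H1) for $N=1$, since scalars are normal.

Under (H1) with $N\ge2$, apply Theorem 1. If $a\le N^2$, then $\kappa^2\le a\le N^2$. Otherwise the geometric series gives

$$
\kappa^2\le1+\frac1{(1+N^{-2})^2-1}\le1+\frac{N^2}2\le N^2.
$$

This proves the first inequality in (4). The second follows from $\|T\|\le\sup_{\mathcal S}\|\mathbf T\|$ and $C_1\ge0$. $\blacksquare$

## IV. Examples

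In both examples $a=2$ and all coefficients equal 1, so every $p_{i,m}$ is $p(\lambda)=1+\lambda+\lambda^2$. We take $L=1$ and let $\sigma_1$ be the identity. The standard basis vectors are denoted by $e_j$.

### A. A Directed Path

Let $N=3$, $x=e_3$ and $J(s,t)=s\,e_1e_2^{\mathsf T}+t\,e_2e_3^{\mathsf T}$ with $s,t\ge0$. All eigenvalues of $J(s,t)$ vanish. They therefore lie in the unit disk, on which $L_0=L_1=3$. Each output at node 1 equals $st$. We use constant maps $\mathbf T$, so that $D_{\mathbf T}=0$.

Passing from $J(s,0)$ to $J(s,\varepsilon)$ changes these outputs by $s\varepsilon$, while $\|T\|=\varepsilon$. For large $s$, (4) fails even to first order. Hence normality cannot be deleted from (H2).

Passing from the normal matrix $0$ to $J(s,s)$ changes them by $s^2$, while $\|T\|=s$. Hence the remainder in the last case of Theorem 3 cannot be deleted either.

### B. A Multiplicative Perturbation

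Let $N=2$, $S=\operatorname{diag}(1/10,-1/2)$, $T_0=0$ and $T_1=\varepsilon e_1e_2^{\mathsf T}$ with $\varepsilon>0$. On $\Omega=[-1/2,1/10]$ we have $|\lambda p'(\lambda)|\le L_1=1/8$. Direct multiplication gives $p(\tilde S)-p(S)=-0.3\,\varepsilon\,e_1e_2^{\mathsf T}$.

The left side of (5) is then $0.3\sqrt3\,\varepsilon$, and the right side is $0.25\sqrt3\,\varepsilon$. So the proviso in Corollary 1 cannot be omitted. Theorem 3 is unaffected, because it uses no integral Lipschitz condition.

## V. Discussion and Conclusions

The stability theorem of [1] follows from a match between two sets of weights: those with which diffusions amplify a perturbation, and those with which filter coefficients enter the derivative of the filter. Using this match in $\ell_2$ gives a bound that is valid for every graph and every size of perturbation, with no dependence on the number of nodes. When the filters are controlled only on the spectrum of a normal shift, polynomial division recovers the constants of [1]. The integral Lipschitz condition is needed only for the finer estimate (5).

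## Appendix: Auxiliary Results

### A. Proof of Corollary 1

Assume (H1) and put $K=\min\{L_0,L_1/R\}$. Then $|p_{i,m}'|\le K$ on the circle $|\lambda|=R$. By the maximum principle the same holds on the disk, so $p_{i,m}$ is $K$-Lipschitz there. Apply the first inequality of (4) to $\Phi=F$, with $K$ in place of $L_0$, and note that

$$
K\|T\|\le K\big(\|T_0\|+R\|T_1\|\big)\le L_0\|T_0\|+L_1\|T_1\|.
$$

Under (H2), for a unit eigenvector $v$, the right side of (7) is $q_\lambda(S)(T_0+\lambda T_1)v+O(\|T\|^2)$. Its norm is at most $L_0\|T_0\|+L_1\|T_1\|+O(\|T\|^2)$. Use this quantity in place of $M\|T\|$ in the proof of Theorem 2. $\blacksquare$

### B. Normalized Shifts

Assume the hypothesis of Theorem 1 with $r\le R=1$. The circulant filter at node $i$ is a normal matrix with eigenvalues $p_{i,0}(\omega)$, where $\omega^{a+1}=1$. For such $\omega$,

$$
\sum_{m=0}^a\omega^{1-m}p_{i,m}'(\omega)=\sum_{k=1}^a k\sum_{m=0}^a h_{i,k-m}\,\omega^{k-m}=\frac{a(a+1)}2\,p_{i,0}(\omega).
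$$

The filter therefore has norm at most $2L_0/a$. By (6),

$$
\|\Delta\|^2\le\frac{4L_0^2}{a^2}\sum_{k=1}^ak^2\,\|T\|^2\|x\|^2\le2(a+1)L_0^2\|T\|^2\|x\|^2. \qquad\blacksquare
$$
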